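\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\AVC}{\operatorname{AVC}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A short proof for halfspaces in the presence of evasion adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An evasion adversary perturbs each test example before the classifier sees it. Cullina, Bhagoji and Mittal proved that if the perturbations range over a closed, convex, origin-symmetric set $\mcB \subseteq \R^d$, then halfspace classifiers have adversarial VC-dimension $d+1-\dim V_{\mcB}$, where $V_{\mcB}$ is the largest subspace inside $\mcB$. We give a simpler proof of this theorem in full. The idea is to take two classifiers that err on complementary parts of a sample, rescale them, and subtract one from the other. The adversary cancels, and what remains is the textbook dimension count for ordinary halfspaces. No distance, dual norm or optimal attack enters the upper bound, which uses only the symmetry of $\mcB$.
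\end{abstract}

\section{Introduction}\label{sec:intro}
A classifier that is accurate on natural data can often be defeated by small changes to its inputs \cite{goodfellow}. To study how much data is needed to learn in the face of such attacks, Cullina, Bhagoji and Mittal \cite{cbm} introduced the \emph{adversarial VC-dimension}. Their main theorem \cite[Theorem 2]{cbm} determines it exactly for halfspace classifiers and convex, symmetric perturbation sets. In particular, an $\ell_p$-bounded adversary leaves it at the standard value $d+1$. This depends on the structure of halfspaces, since the same paper constructs classes of VC-dimension $1$ with arbitrarily large adversarial VC-dimension.

Two proofs of the upper bound appear in \cite{cbm}. The first computes the seminorm distance from an example to the decision boundary by duality. The second combines successful attacks into a point that must receive both labels. Both analyze the perturbations that the adversary would use.

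In this paper, we show that this analysis can be skipped. We need only know that \emph{the examples that survive an attack are those with the largest margins, and their margins are positive}. Where the cutoff lies is irrelevant: on a finite sample it can be rescaled to $1$, and it then drops out of the difference of two classifiers.

\medskip
\noindent\textbf{Contributions:} We give a short, complete proof of the halfspace theorem, including unbounded and lower-dimensional perturbation sets (Section~\ref{sec:halfspace}). Beyond linear algebra, it uses only the separation of a point from a closed convex set, once, to express the answer in terms of $V_{\mcB}$. Since the upper bound does not require convexity, it also yields the bound for general boundary conventions for which \cite{cbm} gives its second proof (Appendix~\ref{app}). The theorem is theirs, and the subtraction device is borrowed from the study of fat-shattering \cite{ms}. Our contribution is the reduction that makes this device apply.

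\section{Adversarial VC-dimension and sample complexity}\label{sec:setup}
In this section, we recall the model of \cite{cbm}. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
  \centering
  \begin{tabular}{c|c}
    Symbol & Meaning \\ \midrule
    $(x,c) \in \R^d \times \{-1,1\}$ & An example and its label\\
    $\mcB \subseteq \R^d$ & Nonempty set of allowed perturbations\\
    $R = \{(x,y) : y-x \in \mcB\}$ & Relation constraining the adversary\\
    $g(x) = a^Tx-b$ & Affine function with slope $a$\\
    $c\,g(x)$ & Margin of $g$ on $(x,c)$\\
    $[n]$ & The index set $\{0,\ldots,n-1\}$
  \end{tabular}
  \caption{Notation}
  \label{tab:notation}
\end{table}

A classifier $h$ is \emph{robust} on $(x,c)$ if $h(x+z)=c$ for every $z \in \mcB$. Its adversarial loss on $(x,c)$ is $0$ in that case and $1$ otherwise. In the language of \cite{cbm}, this is the loss of the corrupted version of $h$.

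\begin{definition}[Adversarial VC-dimension]
A family $\mcH$ \emph{adversarially shatters} the list $(x_i,c_i)_{i\in[n]}$ if for each $S \subseteq [n]$, some $h \in \mcH$ is robust on exactly the examples indexed by $S$. The supremum of the lengths of such lists is $\AVC(\mcH,R)$.
\end{definition}

Thus $D=\AVC(\mcH,R)$ is the ordinary VC-dimension of the class of adversarial loss functions. Under the usual measurability conditions, $O((D+\log(1/\delta))/\epsilon^2)$ independent samples suffice for all empirical means in a binary class of VC-dimension $D$ to be within $\epsilon/2$ of their expectations, with probability at least $1-\delta$ \cite[Theorem 6.8]{ssbd}. On that event, a minimizer of the empirical adversarial loss has expected adversarial loss within $\epsilon$ of the best in $\mcH$. A sample complexity bound therefore follows as soon as $D$ is known.

\section{The adversarial VC-dimension of halfspaces by subtraction}\label{sec:halfspace}
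In this section, $\mcH$ consists of the classifiers $\sgn \circ g$ with $g : \R^d \to \R$ affine. Following \cite{cbm}, $\sgn(0)$ is a symbol $\bot$ that matches neither label. We call $g$ robust when $\sgn \circ g$ is. Since $c\,g(x+z) = c\,g(x) + c\,a^Tz$, for $\mcB=-\mcB$ we have
\begin{equation}\label{eq:robust}
  g \text{ is robust on } (x,c) \iff c\,g(x) > |a^Tz| \text{ for all } z \in \mcB .
\end{equation}

\begin{lemma}\label{lemma:symmetric}
Let $\mcB \subseteq \R^d$ be nonempty and origin-symmetric, and let $A$ be the linear space of all $a \in \R^d$ for which $z \mapsto a^Tz$ is bounded on $\mcB$. Then $\AVC(\mcH,R) = \dim A+1$.
\end{lemma}

\begin{proof}
Let $\mcG$ be the space of affine functions with slope in $A$, so $\dim\mcG = \dim A+1$.

\emph{Upper bound.} Let $(x_i,c_i)_{i\in[n]}$ be adversarially shattered. For each $S \subseteq [n]$ there is $g_S \in \mcG$ with
\begin{equation}\label{eq:threshold}
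  c_i\,g_S(x_i) \geq 1 \iff i \in S .
\end{equation}
Indeed, for $S=\emptyset$ take $g_S=0$. Otherwise take $g$ robust exactly on $S$. By \eqref{eq:robust}, $g$ lies in $\mcG$, and its margins on $S$ are positive and strictly larger than its margins off $S$. Divide $g$ by its smallest margin on $S$.

By \eqref{eq:threshold}, the difference $g_S - g_{[n]\setminus S}$ has positive margins on $S$ and negative margins off $S$. So the subspace $\{(c_i\,g(x_i))_{i\in[n]} : g \in \mcG\}$ meets every open orthant of $\R^n$. No $w \neq 0$ is orthogonal to it, because the vector obtained from $S=\{i : w_i>0\}$ has positive inner product with $w$. The subspace is therefore all of $\R^n$, and $n \leq \dim\mcG$.

\emph{Lower bound.} Let $x_0=0$, let $x_1,\ldots,x_t$ be an orthonormal basis of $A$, and give every point the label $1$. For signs $s_0,\ldots,s_t \in \{-1,1\}$, put
\[
  a=\sum_{j=1}^t (s_j-s_0)x_j \in A, \qquad \rho=\sup_{z\in\mcB}|a^Tz| < \infty .
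\]
The function $a^Tx+s_0+\rho$ has margin $s_i+\rho$ on $(x_i,1)$, so by \eqref{eq:robust} it is robust there exactly when $s_i=1$. These $\dim A+1$ examples are adversarially shattered.
\end{proof}

It remains to identify $A$ when $\mcB$ is closed and convex.

\begin{theorem}[Cullina, Bhagoji and Mittal]\label{thm:main}
Suppose that $\mcB \subseteq \R^d$ is nonempty, closed, convex and origin-symmetric, and write $V_{\mcB}$ for the largest linear subspace inside it. Then halfspace classifiers satisfy
\[
  \AVC(\mcH,R) = d+1-\dim V_{\mcB}.
\]
For a bounded $\mcB$, such as an $\ell_p$ ball with $p \geq 1$, the value is $d+1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:symmetric}, it suffices to show $A^\perp = V_{\mcB}$. A linear function that is bounded on a subspace vanishes there, so $V_{\mcB} \subseteq A^\perp$. Conversely, any $v \notin \mcB$ can be separated from the closed convex set $\mcB$: some $a$ has $a^Tz < a^Tv$ for all $z \in \mcB$. By symmetry $|a^Tz| < a^Tv$ on $\mcB$, so $a \in A$ and $v \notin A^\perp$. Thus the subspace $A^\perp$ lies in $\mcB$, and hence in $V_{\mcB}$.
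\end{proof}

\section{Related work and concluding remarks}\label{sec:discussion}
We now compare the argument with the earlier proofs and give the sources of its ingredients.

\subsection{Related work}
\noindent\textbf{The original proofs:} The main proof in \cite{cbm} introduces the seminorm of $\mcB$, its dual, and the signed distance to the decision boundary. It derives a formula for that distance, using a point of $\mcB$ that maximizes $a^Tz$. It then normalizes the dual seminorm of $a$ to $1$, treats infinite dual seminorm separately, and finds an orthant missed by a translated subspace. We also finish with orthants, but for an untranslated subspace, and \eqref{eq:threshold} replaces all of the preceding geometry. Dividing by a sample margin also works when the dual seminorm of $a$ is zero, as it is for constant classifiers and can be for others when $\mcB$ has empty interior. Our lower bound uses the configuration of \cite{cbm}, the origin together with a basis; with constant labels it needs no rescaling. The second proof, in the appendix of \cite{cbm}, splits an affine dependence into four parts and balances perturbations among them by convex combinations.

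\medskip
\noindent\textbf{Borrowed ingredients:} Subtracting the functions that realize a set and its complement is a known way to eliminate the witness levels in fat-shattering; see the proof of Lemma 3.1 of Mendelson and Schechtman \cite{ms}. There the levels are common to all functions by definition. Here the level depends on the classifier, and \eqref{eq:threshold} makes it common. Scaling a smallest margin to $1$ is the usual normalization for support vector machines \cite{ssbd}, and the orthant count is the classical argument for vector spaces of functions \cite{dudley}. The relation between robustness and margin in \eqref{eq:robust} is also well known, usually in its dual-norm form \cite{goodfellow,cbm,mgds}.

\medskip
\noindent\textbf{Later results on halfspaces:} Montasser et al.\ \cite{mgds} invoke Theorem~\ref{thm:main} to obtain generalization for their efficient robust learners. Sundaram et al.\ \cite{svxy} extend the bound $d+1$ to strategic classification with a common seminorm cost and individual preferences, a more general model that we do not treat.

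\medskip
\noindent\textbf{General hypothesis classes:} Montasser, Hanneke and Srebro \cite{mhs} showed that every class of finite VC-dimension can be robustly learned if improper learners are allowed, and recent work sharpens the rates \cite{montasser26,hs26}. These results do not bound the adversarial VC-dimension, which the standard VC-dimension does not control in general.

\subsection{Concluding remarks}
The proof locates the property of halfspaces that neutralizes the adversary: affine functions can be rescaled and subtracted. For any family of affine functions closed under nonnegative scaling, the same two steps show that an adversarially shattered list is shattered in the ordinary sense by differences of members of the family. For example, against any nonempty symmetric $\mcB$, the adversarial VC-dimension of halfspaces with at most $k$ nonzero weights is at most the standard VC-dimension of halfspaces with at most $2k$ nonzero weights.

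\appendix
\section{Other boundary conventions for halfspace classifiers}\label{app}
This section is not needed for Theorem~\ref{thm:main}. The appendix of \cite{cbm} extends the upper bound to all classifiers on $\R^d/V_{\mcB}$ whose two classes are convex. We deduce this from Lemma~\ref{lemma:symmetric}, which, unlike Theorem~\ref{thm:main}, allows a finite set of perturbations.

\begin{lemma}\label{lemma:general}
Let $\mcB \subseteq \R^k$ be nonempty and origin-symmetric, and let $\mcH'$ consist of all $h : \R^k \to \{-1,1\}$ with $h^{-1}(1)$ and $h^{-1}(-1)$ convex. Then $\AVC(\mcH',R) \leq k+1$.
\end{lemma}

\begin{proof}
Suppose that $(x_i,c_i)_{i\in[n]}$ is adversarially shattered, with $h_S \in \mcH'$ robust exactly on $S$. For each $S$ and each $i \notin S$, choose $z \in \mcB$ with $h_S(x_i+z) \neq c_i$. Let $\mcB_0 \subseteq \mcB$ be a finite, nonempty, symmetric set containing all of these choices. Against $\mcB_0$, each $h_S$ is still robust exactly on $S$.

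Now $h_S$ divides the finite set $\{x_i+z : i \in [n],\, z \in \mcB_0\}$ into two parts with disjoint convex hulls. Disjoint polytopes can be strictly separated, so $h_S$ agrees on this set with $\sgn \circ g$ for some affine $g$ (a constant if one part is empty). Hence the classifiers of Section~\ref{sec:halfspace} adversarially shatter the list against $\mcB_0$, and Lemma~\ref{lemma:symmetric} gives $n \leq k+1$.
\end{proof}

Applying Lemma~\ref{lemma:general} to the image of $\mcB$ in $\R^d/V_{\mcB} \cong \R^{d-\dim V_{\mcB}}$ gives the bound $d+1-\dim V_{\mcB}$ from the appendix of \cite{cbm}.

\end{document}
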